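\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newcommand{\M}{\mathrm{M}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\what}{\widehat}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf Minimax rates of the $k$-means clustering\\ for Gaussian location mixtures\\ with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With missing entries, the $k$-POD clustering is in general inconsistent for the $k$-means centers, and the complete-case analysis fails in high dimensions. This paper determines what can be achieved for Gaussian mixtures with identity covariance, when each entry of an $n\times p$ data matrix ($p\le n$) is observed independently with a known probability $q$. Suppose that the number of components and the norms of their means are $n^{o(1)}$. Then the complete-data distribution, and its $k$-means centers if they are nondegenerate, can be estimated with squared error $n^{o(1)}\{n^{-q}+(p/n)^{(1+q)/2}\}$ for fixed $k$. No separation, incoherence or complete case is needed. The rate is minimax optimal for the distribution in total variation, and for the centers with $k=2$, once the dimension and the bounds on the number and size of the means exceed $\log^3 n$. Thus the observation probability enters the exponent, and the dimension affects the exponent only beyond $p=n^{(1-q)/(1+q)}$. The proof rests on a dimension-free inequality, with the sharp power $q$, between the distances of complete and incomplete data.
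\end{abstract}

\noindent{\it Keywords:} Missing data, $k$-means clustering, Gaussian mixture, minimax rate.

\section{Introduction}

The $k$-means clustering summarizes a distribution by the $k$ centers that minimize the expected squared distance to the nearest center. With complete data and under regularity conditions, the sample centers are consistent and asymptotically normal \citep{pollard81,pollard82}. With missing entries, one may keep only the complete rows, fill in the gaps from a model, or drop the missing terms from the loss. The last approach is the $k$-POD clustering of \citet{chi16}.

\citet{terada24} show that the $k$-POD clustering aims at the wrong target even when entries are missing completely at random. Its expected loss is an average, over the missing patterns, of the $k$-means losses of the observed variables. Their simulations use Gaussian mixtures with independently missing entries, and show the bias clearly. The complete-case analysis has the right target. However, if each entry is observed with probability $q$, it retains only $nq^p$ rows on average, and in their fifty-dimensional example it is far worse than the $k$-POD clustering. This leaves open how accurately any method can recover the $k$-means centers in this model when the dimension is large.

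\citet{guan26} proves that the $k$-POD clustering reaches the true centers if they are sufficiently separated in every variable. \citet{even26} finds thresholds for recovering the labels of a Gaussian mixture with missing entries, for balanced and separated groups whose signal is spread over many variables. These results do not cover overlapping components. Without a model for the data, erasures can make the sample size exponential in a power of the inverse margin, as \citet{kou27} show for halfspaces. For distributions on binary strings, the individual probabilities can be estimated at polynomial rates \citep{moitra13,polyanskiy17}. With complete data, a Gaussian mixture with a fixed number of bounded means can be estimated with squared Hellinger error of order $p/n$ \citep{doss23}.

In this paper, we consider mixtures of at most $m$ Gaussians with identity covariance and means of norm at most $B$. The means and weights are otherwise arbitrary. We show that, for $p\le n$ and $m,B=n^{o(1)}$, the squared total variation error can be made as small as
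\begin{equation}\label{eq:rate}
r_n=n^{-q}+\Big(\frac pn\Big)^{(1+q)/2},
\end{equation}
up to a factor $n^{o(1)}$. The same holds for the squared error of nondegenerate $k$-means centers. If also $m,p,B\ge\log^3n$, no estimator improves on (\ref{eq:rate}) by a power of $n$, either for the distribution or for the two-means centers. Some growth of $m$ is necessary for this lower bound, since we also obtain the rate $n^{o(1)}p/n$ when $m=o(\log n)$.

The upper bound has two steps. First, observing each variable with probability $q$ distinguishes two mixtures at least as well as observing all variables with noise variance $1/q$, up to a factor polynomial in $m$. The three-lines theorem then gives the exponent $q$. Second, a preliminary fit locates the span of the means well enough that the dimension enters only through the second term of (\ref{eq:rate}). Analytic continuation was used against erasures by \citet{moitra13} and \citet{polyanskiy17}, and estimating the span first is standard for complete data \citep{doss23}. The other borrowed tools are credited where they are used.

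\section{Minimax rates of $k$-means clustering}

Let $X_1,\dots,X_n$ be independent with distribution $P$ on $\Rb^p$. The entry $X_{ij}$ is observed when $R_{ij}=1$. The $R_{ij}$ are independent Bernoulli variables with a known mean $q\in(0,1]$, and are independent of the data. For $\M=(\mu_1,\dots,\mu_k)^T$, the expected $k$-means loss is
\[
L_P(\M)=E\Big[\min_{1\le l\le k}\|X_1-\mu_l\|^2\Big].
\]
Let $d(\M,\M')$ be the Frobenius distance minimized over relabellings. Write $\mathcal B(B)$ for the closed ball of radius $B\ge1$ about the origin, and $\mathcal E_k(B)$ for the set of $\M$ with all rows in $\mathcal B(B)$.

For a probability measure $\sigma$, write $P_\sigma=\int N(\theta,\mathrm I_p)\,d\sigma(\theta)$. Let $\G=\G(m,p,B)$ be the set of $P_\sigma$ such that $\sigma$ is supported on at most $m$ points of $\mathcal B(B)$. The number $m$ of components need not equal $k$. Let $\G_k$ be the set of $P\in\G$ for which some $\M_P\in\mathcal E_k(B)$ satisfies
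\begin{equation}\label{eq:growth}
L_P(\M)-L_P(\M_P)\ge B^{-1}\min\{d(\M,\M_P)^2,1\}\quad\text{for all }\M.
\end{equation}
This is our meaning of nondegenerate centers. It is a quantitative form of the uniqueness and positive definiteness conditions of \citet{pollard82}.

We first note that an estimate of the distribution gives an estimate of the centers with the same rate. Here $\TV$ is the total variation distance.

\begin{prop}\label{prop:center}
Let $P\in\G_k$, let $Q=P_\sigma$ with $\sigma$ supported in $\mathcal B(2B)$, and let $\M$ minimize $L_Q$ over $\mathcal E_k(B)$. Then, for every $n\ge2$,
\[
d(\M,\M_P)\le16kB^3\big\{(3B+\sqrt{2\log n})\TV(P,Q)+k/n\big\}.
\]
\end{prop}

\begin{proof}
Write $d=d(\M,\M_P)\le2B\sqrt k$, and match the rows $\mu_l$ of $\M$ with the rows $\mu_l^\ast$ of $\M_P$. Let $e_l$ be a unit vector parallel to $\mu_l-\mu_l^\ast$. The function $g(x)=\min_l\|x-\mu_l\|^2-\min_l\|x-\mu_l^\ast\|^2$ satisfies $|g(x)|\le2d(B+\max_l|\langle x,e_l\rangle|)$. Under both $P$ and $Q$, the positive part of $\max_l|\langle X,e_l\rangle|-2B-\sqrt{2\log n}$ has mean at most $k/n$. Since $\int g\,dQ\le0$, condition (\ref{eq:growth}) gives
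\[
\frac{d^2}{4kB^3}\le\int g\,d(P-Q)\le4d\big\{(3B+\sqrt{2\log n})\TV(P,Q)+k/n\big\}.\qedhere
\]
\end{proof}

For $r\in\{0,1\}^p$, let $P^r$ be the marginal distribution of the variables with $r_j=1$. The incomplete data give direct control of the distance
\[
D(P,Q)=\Big\{\sum_{r\in\{0,1\}^p}\Pr(R_1=r)\,\TV(P^r,Q^r)^2\Big\}^{1/2},
\]
which, like the expected $k$-POD loss, is an average over the patterns. The complete pattern alone gives $\TV\le q^{-p/2}D$. The next theorem removes the dimension from this bound.

\begin{theorem}\label{thm:compare}
Let $P=P_\sigma$ and $Q=P_{\sigma'}$, where $\sigma$ and $\sigma'$ are each supported on at most $m$ arbitrary points of $\Rb^p$. Then
\begin{description}
\item[(a)] $\TV(P,Q)\le(2m)^{5/2}D(P,Q)^q$, and
\item[(b)] $\TV(P,Q)\le C^mD(P,Q)$, where $C$ depends only on $q$.
\end{description}
\end{theorem}

For $P\in\G$, the maximizer $\widetilde P$ of the observed-data likelihood over $\G$ satisfies $E\,D(\widetilde P,P)^2\le Cmp\log(nmpB)/n$ (Lemma~\ref{lem:mle}). Hence, for $p\le n$ and $m,B=n^{o(1)}$, its squared total variation error is at most $n^{o(1)}(p/n)^q$. It is at most $n^{o(1)}p/n$ if $m=o(\log n)$.

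To obtain the right dependence on $p$ in general, we use two stages. Put
\[
\Delta=\exp\sqrt{\log n\cdot\log(mB\log n)},\qquad q'=\frac q{1+\Delta^{-2}},\qquad\epsilon=\frac q{30\Delta^3}.
\]
Note that $\Delta=n^{o(1)}$ whenever $m,B=n^{o(1)}$.
\begin{enumerate}
\item Compute $\widetilde P$ from the first $\lfloor n/2\rfloor$ rows.
\item Use Lemma~\ref{lem:subspace} to find a small set $S$ of variables and a matrix $O$ with at most $m$ orthonormal columns. The rows of $O$ vanish on $S$ and have norm at most $\epsilon$. Every component mean of $\widetilde P$ is within $1/n$ of $U=\Rb^S\oplus\operatorname{col}(O)$.
\item For each remaining row $(X,R)$, keep the observed entries in $S$. With $A_R=O^T\diag(R)O$, replace the other entries by the noisy least squares coefficient
\[
Y=A_R^{-1}O^T\diag(R)X+N\big(0,\mathrm I/q'-A_R^{-1}\big).
\]
If $A_R\succeq q'\mathrm I$ fails for some row, set $\what P=\widetilde P$ and skip Step 4.
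\item Fit $\what P=P_{\what\sigma}$ to the reduced rows by maximum likelihood, over mixing measures with at most $\Delta^5$ atoms in $U\cap\mathcal B(2B)$. In this fit, a component with mean $\theta$ generates $X_S\sim N(\theta_S,\mathrm I)$ and, independently, $Y\sim N(O^T\theta,\mathrm I/q')$.
\end{enumerate}
Finally, let $\what\M$ minimize $L_{\what P}$ over $\mathcal E_k(B)$.

\begin{theorem}\label{thm:upper}
Let $n\ge8$, $p\le n$ and $mB\log n\le n$. There is a constant $C$, depending only on $q$, such that for every $k$,
\[
\sup_{P\in\G}E\,\TV(\what P,P)^2\le\Delta^Cr_n\quad\text{and}\quad\sup_{P\in\G_k}E\,d(\what\M,\M_P)^2\le k^4\Delta^Cr_n.
\]
\end{theorem}

Both terms of $r_n$ are necessary.

\begin{theorem}\label{thm:lower}
For every $q\in(0,1]$ and $\eta>0$ there is a constant $C$ such that, if $n\ge C$, $p\le n$ and $m,p,B\ge C\log^2n$, then
\[
\inf_{\what P}\sup_{P\in\G_2}E\,\TV(\what P,P)^2\ge n^{-\eta}r_n\quad\text{and}\quad\inf_{\what\M}\sup_{P\in\G_2}E\,d(\what\M,\M_P)^2\ge n^{-\eta}r_n.
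\]
The infima are over all estimators based on the incomplete data.
\end{theorem}

In particular, the power $q$ in Theorem~\ref{thm:compare}(a) cannot be increased, even with a factor polynomial in $m$ and $p$. Otherwise $\widetilde P$ would violate Theorem~\ref{thm:lower} when $m$, $p$ and $B$ are of order $\log^3n$.

\section{Illustrations}

Let $p=n^{\gamma+o(1)}$ with $\log^3n\le p\le n$, and let $\log^3n\le m,B\le n^{o(1)}$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the minimax mean squared error of the two-means centers over $\G_2$ is $n^{-\beta+o(1)}$, where
\[
\beta=\min\Big\{q,\ \frac{(1-\gamma)(1+q)}2\Big\}.
\]
The two branches meet at $\gamma^\ast=(1-q)/(1+q)$. Table~\ref{tab} evaluates this formula at the missing rates used by \citet{terada24}. The entries are limiting exponents and do not come from simulations.

\begin{table}[ht]
\centering
\caption{The minimax exponent $\beta$}\label{tab}
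\begin{tabular}{ccccc}
\hline
Missing rate & $\gamma^\ast$ & $\gamma=0$ & $\gamma=1/4$ & $\gamma=1/2$\\
\hline
0\% & 0 & 1.0 & 0.7500 & 0.500\\
10\% & 1/19 & 0.9 & 0.7125 & 0.475\\
30\% & 3/17 & 0.7 & 0.6375 & 0.425\\
50\% & 1/3 & 0.5 & 0.5000 & 0.375\\
\hline
\end{tabular}
\end{table}

In every setting with $q<1$, we have $nq^p\to0$, so with probability tending to one there is no complete case. For $\gamma=0$, a sample of $n$ incomplete rows is worth $n^{q+o(1)}$ complete rows. With half of the entries missing, the dimension can grow to $n^{1/3}$ before it changes the exponent.

The examples in the table of \citet{terada24} have three components, so Theorem~\ref{thm:compare}(b) is the relevant bound there. For fixed $m$ and $B$, the likelihood fit has squared total variation error $O(p\log n/n)$. Under (\ref{eq:growth}), its $k$-means centers have squared error $O(p\log^2n/n)$.

\section{Conclusions}

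For Gaussian mixtures with identity covariance and independently missing entries, the bias of the $k$-POD clustering can be avoided without complete cases. When $m$ and $B$ lie between $\log^3n$ and $n^{o(1)}$, and $\log^3n\le p\le n$, the best possible squared error is (\ref{eq:rate}) up to a factor $n^{o(1)}$. For nondegenerate centers, we proved the upper bound for every fixed $k$ and the lower bound for $k=2$. Our estimator uses global maximizers of likelihoods and a global minimizer of the $k$-means loss, and we make no claim about its running time. The exact exponent for correlated noise or dependent missing patterns is not determined here.

\appendix

\section{Proof of Theorem~\ref{thm:compare}}

Let $\varphi$ be the standard normal density, and let $\circ$ denote the entrywise product. For a real signed measure $\tau=\sum_{a=1}^Kw_a\delta_{\theta_a}$ and $t\in[0,1]^p$, define
\begin{align*}
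F_\tau(t)&=\int\Big|\sum_aw_a\varphi(x-\sqrt t\circ\theta_a)\Big|\,dx,\\
N_\tau(t)&=\sum_{a,b}w_aw_b\exp\Big\{-\frac14\sum_jt_j(\theta_{aj}-\theta_{bj})^2\Big\}.
\end{align*}
A scalar argument $z$ stands for $(z,\dots,z)$. Then $N_\tau(z)$ extends to an entire function.

\begin{lemma}\label{lem:kernel}
The following hold for all $\tau$ and $t$.
\begin{description}
\item[(a)] $K^{-1}F_\tau(t)^2\le N_\tau(t)\le K^2F_\tau(t)^2$.
\item[(b)] Let $V^{ab}$ have independent Poisson coordinates with means $t_j(\theta_{aj}-\theta_{bj})^2/8$. For every complex function $g$ on $\{0,1,\dots\}^p$ with $|g|\le1$,
\[
\Big|\sum_{a,b}w_aw_b\,E\,g(V^{ab})\Big|\le KN_\tau(t).
\]
\end{description}
\end{lemma}

We prove the theorem for a more general observation scheme, which is needed in the second stage. Let $R$ have independent Bernoulli coordinates with means $q_j$, let $t\in(0,1]^p$, and suppose that $q_jt_j\ge\alpha>0$ for all $j$. In a \emph{scheme of level $\alpha$}, we observe $R$ and $\sqrt{R\circ t}\circ\theta+Z$, where $R$, $\theta\sim\sigma$ and $Z\sim N(0,\mathrm I_p)$ are independent. For this scheme, put
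\[
D(P_\sigma,P_{\sigma'})^2=\tfrac14E\,F_{\sigma-\sigma'}(R\circ t)^2.
\]
Section~2 is the case $q_j=\alpha=q$ and $t_j=1$, with the missing entries replaced by independent noise.

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
We first replace the missingness by noise. Let $c\in[1/2,1]^p$, and let $I$ have independent Bernoulli coordinates with means $c_j$. Define
\[
g_j(v)=\frac{(1-2c_j)^v-(1-c_j)}{c_j},\qquad v=0,1,\dots.
\]
Since $-1\le1-2c_j\le0$, we have $1-2c_j\le(1-2c_j)^v\le1$. Hence $|g_j|\le1$, and $g_j(0)=1$. If $V$ given $I_j$ is Poisson with mean $I_j\lambda$, then
\[
E\,g_j(V)=(1-c_j)+\{e^{-2c_j\lambda}-(1-c_j)\}=e^{-2c_j\lambda}.
\]
For $u\in[0,1]^p$, apply Lemma~\ref{lem:kernel}(b) at $I\circ u$ with $g(v)=\prod_jg_j(v_j)$, and average over $I$. This gives
\[
N_\tau(c\circ u)\le K\,E\,N_\tau(I\circ u).
\]
Let $J=\lfloor\log_2(1/\alpha)\rfloor+1$ and $c_j=q_j^{1/J}\ge1/2$. The product of $J$ independent copies of $I$ is distributed as $R$. Thus, with $\bar t=(q_jt_j)_j$, using the last inequality $J$ times gives
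\[
N_\tau(\bar t)\le K^JE\,N_\tau(R\circ t).
\]

Next, let $z$ be complex with $|z-\alpha/2|\le\alpha/2$. Since $\bar t_j\ge\alpha$, we have $|1-2z/\bar t_j|\le1$. Lemma~\ref{lem:kernel}(b) at $\bar t$, with $g(v)=\prod_j(1-2z/\bar t_j)^{v_j}$, gives $|N_\tau(z)|\le KN_\tau(\bar t)$. Together with Lemma~\ref{lem:kernel}(a), we obtain
\begin{equation}\label{eq:disc}
\sup_{|z-\alpha/2|\le\alpha/2}|N_\tau(z)|\le K^{J+3}E\,F_\tau(R\circ t)^2.
\end{equation}

Now take $\tau=\sigma-\sigma'$ and $K=2m$, and write $D=D(P,Q)$. The function $\zeta\mapsto N_\tau(1/\zeta)$ is analytic and bounded by $4$ on $\operatorname{Re}\zeta>0$. By (\ref{eq:disc}), it is bounded by $4K^{J+3}D^2$ on the line $\operatorname{Re}\zeta=1/\alpha$. Apply the three-lines theorem at $\zeta=1$, and let the left line tend to the imaginary axis. We get $N_\tau(1)\le4(K^{J+3}D^2)^\alpha$. Since $4\TV(P,Q)^2=F_\tau(1)^2\le KN_\tau(1)$ and $\alpha J\le J2^{1-J}\le1$,
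\begin{equation}\label{eq:holder}
\TV(P,Q)^2\le(2m)^5D^{2\alpha}.
\end{equation}
This proves (a).

For (b), we use a power sum argument in the manner of \citet{turan84}. Let $\what\tau(\xi)=\sum_aw_ae^{i\langle\xi,\theta_a\rangle}$ and $\Xi\sim N(0,\mathrm I_p/2)$, so that $N_\tau(u^2)=E|\what\tau(u\Xi)|^2$ for real $u$. Put $b=\lceil K/\sqrt\alpha\rceil$ and $z_a=e^{i\langle\Xi,\theta_a\rangle/b}$. The divided differences of $z^b$ of order $j$ at points of the unit circle are at most $\binom bj$ in modulus. By Newton's formula, $z^b$ agrees at $z_1,\dots,z_K$ with a polynomial of degree less than $K$ whose coefficients have absolute sum at most
\[
\sum_{j<K}\binom bj2^j\le(2eb/K)^K\le(4e/\sqrt\alpha)^K.
\]
Therefore $|\what\tau(\Xi)|\le(4e/\sqrt\alpha)^K\max_{j<K}|\what\tau(j\Xi/b)|$, and so
\[
N_\tau(1)\le(16e^2/\alpha)^K\sum_{j<K}N_\tau(j^2/b^2).
\]
Each $j^2/b^2$ lies in $[0,\alpha]$. Hence (\ref{eq:disc}) and Lemma~\ref{lem:kernel}(a) give (b).
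\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

We need three lemmas. The first is the usual bracketing bound \citep{wong95}, and the second is the usual moment matching argument \citep{ghosal01}.

\begin{lemma}\label{lem:mle}
In any scheme of Appendix~A, let $\widetilde P$ maximize the likelihood of $n\ge2$ independent observations over $\G(m,p,B)$. If $P\in\G(m,p,B)$, then $E\,D(\widetilde P,P)^2\le Cmp\log(nmpB)/n$ for an absolute constant $C$.
\end{lemma}

\begin{lemma}\label{lem:moment}
Let $\sigma$ be a probability measure on a closed ball of radius $r$ in a $d$-dimensional affine subspace. For every integer $\ell\ge1$, there is a probability measure $\sigma'$ on at most $\binom{\ell+d}d$ points of that ball, with the same moments up to degree $\ell$, such that $\TV(P_\sigma,P_{\sigma'})^2\le\sum_{j>\ell}r^{2j}/j!$.
\end{lemma}

\begin{lemma}\label{lem:subspace}
Given $m$ points in $\mathcal B(B)$ and $\epsilon\in(0,1)$, there are a set $S$ with $|S|\le2m\epsilon^{-2}\log(2mB^2n^2)$ and a matrix $O$ with at most $m$ orthonormal columns, with the following properties. The rows of $O$ vanish on $S$ and have norm at most $\epsilon$, and each of the points is within $1/n$ of $\Rb^S\oplus\operatorname{col}(O)$.
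\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The assumptions give $\Delta\ge mB\log n\ge2$. Write $a\lesssim b$ if $a\le\Delta^Cb$ with $C$ depending only on $q$. Put $\eta=\Delta^{-2}$, so that $q'=q/(1+\eta)$ and $n^{q-q'}\le e$.

Let $P=P_\sigma$ with $\sigma=\sum_a\pi_a\delta_{\theta_a}$, and put $h=D(\widetilde P,P)+1/n$. Lemma~\ref{lem:mle} gives $Eh^2\lesssim p/n$. Until the last paragraph, we condition on the first half of the sample. Let $\Pi$ be the orthogonal projection onto $U$, and let $V=U+\operatorname{span}\{\theta_a\}$. Lemma~\ref{lem:subspace} gives $\dim U\lesssim1$.

\medskip\noindent\emph{The true means are close to $U$.}
Let $\bar\sigma$ be the image under $\Pi$ of the mixing measure of $\widetilde P$. The projection moves each atom by at most $1/n$, so $D(P_{\bar\sigma},P)\le h$. By (\ref{eq:disc}) and Lemma~\ref{lem:kernel}(a),
\begin{equation}\label{eq:first}
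F_{\sigma-\bar\sigma}(q)\lesssim h.
\end{equation}
For a unit vector $u\perp U$, integration against $\cos(\langle x,u\rangle/B)$ shows that
\[
F_{\sigma-\bar\sigma}(q)\ge e^{-1/(2B^2)}\sum_a\pi_a\Big\{1-\cos\frac{\sqrt q\langle\theta_a,u\rangle}B\Big\}\ge\frac q{6B^2}\sum_a\pi_a\langle\theta_a,u\rangle^2.
\]
Summing over an orthonormal basis of $V\cap U^\perp$, we obtain
\begin{equation}\label{eq:near}
\sum_a\pi_a\|\theta_a-\Pi\theta_a\|^2\lesssim h.
\end{equation}

\medskip\noindent\emph{Maps that fix $U$ change $P$ very little.}
Let $T$ be a linear map that is the identity on $U$ and satisfies $\|Tx\|^2\le(1+\eta)\|x\|^2$ on $V$. Write $T\sigma$ for the image of $\sigma$. We claim that
\begin{equation}\label{eq:map}
\TV(P_{T\sigma},P)^2\lesssim h^{1+q}.
\end{equation}
Put $\tau=T\sigma-\sigma$. We bound $N_\tau$ in two ways.

Let $T_0$ be the orthogonal projection onto $V$ followed by $(1+\eta)^{-1/2}T$. It is a contraction. The Markov kernel $x\mapsto N(T_0x,\mathrm I_p-T_0T_0^T)$ sends $N(\sqrt q\,\theta,\mathrm I_p)$ to $N(\sqrt{q'}\,T\theta,\mathrm I_p)$ for $\theta\in V$. Since $T\bar\sigma=\bar\sigma$, this gives $F_{T\sigma-\bar\sigma}(q')\le F_{\sigma-\bar\sigma}(q)$. The same holds with the identity in place of $T$, so $F_\tau(q')\lesssim h$ by (\ref{eq:first}). Then (\ref{eq:disc}), with $q_j=1$ and $t_j=\alpha=q'$, gives
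\begin{equation}\label{eq:right}
|N_\tau(1/\zeta)|\lesssim h^2\qquad(\operatorname{Re}\zeta=1/q').
\end{equation}

On the other hand, with $f(x)=e^{-z\|x\|^2/4}$,
\[
N_\tau(z)=\sum_{a,b}\pi_a\pi_b\{f(T\theta_a-T\theta_b)-f(T\theta_a-\theta_b)-f(\theta_a-T\theta_b)+f(\theta_a-\theta_b)\}.
\]
For $\operatorname{Re}z\ge0$ and $\|x\|^2\le8B^2$, the Hessian of $f$ has norm at most $|z|/2+2B^2|z|^2$. Each bracket is therefore at most this quantity times $\|T\theta_a-\theta_a\|\|T\theta_b-\theta_b\|$ in modulus. Since $\|T\theta_a-\theta_a\|\le3\|\theta_a-\Pi\theta_a\|$, (\ref{eq:near}) gives
\begin{equation}\label{eq:left}
|N_\tau(z)|\lesssim(|z|+|z|^2)h\qquad(\operatorname{Re}z\ge0).
\end{equation}

Consider $\zeta^2(1+\zeta)^{-2}N_\tau(1/\zeta)$. Its modulus is $\lesssim h$ on $\operatorname{Re}\zeta>0$ by (\ref{eq:left}), and $\lesssim h^2$ on $\operatorname{Re}\zeta=1/q'$ by (\ref{eq:right}). The three-lines theorem gives $N_\tau(1)\lesssim h^{1-q'}h^{2q'}=h^{1+q'}$. Since $h\ge1/n$, we have $h^{1+q'}\le eh^{1+q}$. Lemma~\ref{lem:kernel}(a) now proves (\ref{eq:map}).

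\medskip\noindent\emph{The reduced rows.}
Append an orthonormal basis of $V\cap U^\perp$ to the columns of $O$, and call the result $O'$. The matrix $O^T\{\diag(R)-q\mathrm I_p\}O'$ has at most $2m^2$ entries. Each has the form $\sum_j(R_j-q)a_j$ with $\sum_ja_j^2\le\epsilon^2$. By Hoeffding's inequality, all are at most $2\epsilon\sqrt{\log n}$ in modulus on an event $\mathcal A$ of probability at least $1-4n^{-6}$. This event depends only on the $R_j$ with $j\notin S$. On $\mathcal A$, the matrix has norm at most $3\Delta\epsilon=q\eta/10$. In particular, $A_R\succeq q(1-\eta/10)\mathrm I\succeq q'\mathrm I$.

On $\mathcal A$, define $T_Rx=x_S+OA_R^{-1}O^T\diag(R)x$, where $x_S$ is padded with zeros. This map takes values in $U$ and is the identity on $U$. For $x\in V$,
\begin{equation}\label{eq:oblique}
T_Rx-\Pi x=OA_R^{-1}O^T\{\diag(R)-q\mathrm I_p\}(x-\Pi x),
\end{equation}
which has norm at most $\eta\|x\|/9$. Thus (\ref{eq:map}) applies to $T_R$. Let $\sigma'=E[T_R\sigma\mid\mathcal A]$. By convexity,
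\begin{equation}\label{eq:bias}
\TV(P_{\sigma'},P)^2\lesssim h^{1+q}.
\end{equation}

Given $R$ in $\mathcal A$ and the component $a$, the vectors $X_S$ and $Y$ are independent, with distributions $N((T_R\theta_a)_S,\mathrm I)$ and $N(O^TT_R\theta_a,\mathrm I/q')$. Also, $T_R$ does not depend on $R_S$. Use $(x_S,O^Tx)$ as orthonormal coordinates on $U$. Conditionally on $\mathcal A$, a reduced row is then an observation from $\sigma'$ in a scheme of level $q'$. This scheme has $(q_j,t_j)=(q,1)$ on $S$ and $(q_j,t_j)=(1,q')$ on the other coordinates.

\medskip\noindent\emph{The second fit.}
By (\ref{eq:oblique}), the conditional distribution of $T_R\theta_a$ is supported in a ball of radius $B\eta\le1/\Delta$ in $\Pi\theta_a+\operatorname{col}(O)$. Apply Lemma~\ref{lem:moment} to each $a$ with $\ell=\lceil3\log n/\log\Delta\rceil$. We obtain a measure $\sigma''$ on $U\cap\mathcal B(2B)$ with $\TV(P_{\sigma'},P_{\sigma''})\le\Delta^{-\ell}\le n^{-3}$. Since $\log n\cdot\log(2m)\le\log^2\Delta$, its number of atoms is at most
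\[
m(m+1)^\ell\le2m^2\Delta^3\le\Delta^5.
\]
Hence $\sigma''$ belongs to the model of Step 4. The joint law of the reduced rows is within total variation $4n^{-5}+n^{-2}$ of that of an independent sample from $\sigma''$. For such a sample, Lemma~\ref{lem:mle} in dimension $\dim U$ gives $ED^2\lesssim1/n$. Therefore (\ref{eq:holder}) with $\alpha=q'$ and Jensen's inequality give
\[
E\,\TV(\what P,P_{\sigma''})^2\lesssim n^{-q'}+n^{-2}\lesssim n^{-q}.
\]

Combine this with (\ref{eq:bias}), and average over the first half of the sample using $Eh^{1+q}\le(Eh^2)^{(1+q)/2}$. This proves the first bound. The second follows from Proposition~\ref{prop:center}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Fix $s\ge\max(4,4/\eta)$. In this appendix, $c$ and $C$ are positive constants that depend only on $s$ and $q$. Let $v$ be the unit vector with equal positive entries on the first $\lceil p/2\rceil$ variables and zeros elsewhere. Put $P_0=N(0,\mathrm I_p+svv^T)$ and $b=\{2(1+s)/\pi\}^{1/2}$.

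We write a pair of centers as $y\pm z$ and identify $\M$ with $(y,z)\in\Rb^{2p}$. Then
\begin{equation}\label{eq:two}
L_P(\M)=E\big[\|X-y\|^2+\|z\|^2-2|\langle X-y,z\rangle|\big].
\end{equation}
At $\M_0=(0,bv)$, the gradient is
\begin{equation}\label{eq:grad}
\nabla L_P(\M_0)=2\big(bv\,E\sgn\langle X,v\rangle-EX,\;\;bv-E[X\sgn\langle X,v\rangle]\big).
\end{equation}
Near $\M_0$, the distance $d$ is $\sqrt2$ times the Euclidean distance in these coordinates.

\begin{lemma}\label{lem:stable}
Let $p\ge3$. The Hessian $H$ of $L_{P_0}$ at $\M_0$ has eigenvalues in $[c,C]$. There is $\varepsilon_0>0$, depending only on $s$, with the following property. Suppose that $P=P_\sigma$, that $\int\langle\theta,u\rangle^4d\sigma\le100s^2$ for all unit vectors $u$, and that $\TV(P,P_0)\le\varepsilon\le\varepsilon_0$. Then $L_P$ has a minimizer $\M_P$ such that $L_P(\M)-L_P(\M_P)\ge c\min\{d(\M,\M_P)^2,1\}$ for all $\M$, and
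\[
\M_P-\M_0=-(H^{-1}+\Gamma)\nabla L_P(\M_0)\quad\text{with}\quad\|\Gamma\|\le C\varepsilon^{1/6}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As in lower bounds for deconvolution \citep{fan91}, we use oscillating perturbations. Under $P_0$, write $X=Wv+Z$ with independent $W\sim N(0,s)$ and $Z\sim N(0,\mathrm I_p)$. Put $\alpha=q+2/s\le3/2$. For a sufficiently small $\delta\ge1/n$, define $\xi>0$ by $\xi^2=2\alpha\log(1/\delta)$.

Let $A$ be the observed fraction of the first $\lceil p/2\rceil$ variables in a row. Given the incomplete row, $W$ is normal with variance $(A+1/s)^{-1}$. By Hoeffding's inequality, $\Pr(A>q+1/s)\le e^{-p/s^2}\le n^{-2}$. Hence the conditional mean $u$ of $\sin\xi W$, given the incomplete row, satisfies
\begin{equation}\label{eq:hide}
Eu^2\le e^{-\xi^2/\alpha}+n^{-2}\le2\delta^2.
\end{equation}
Given the complete row, this conditional mean is
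\[
\exp\Big\{-\frac{s\xi^2}{2(1+s)}\Big\}\sin\frac{s\xi\langle X,v\rangle}{1+s}.
\]
Integration by parts gives $\int_0^\infty\sin(\beta x)\varphi(x)\,dx\sim\varphi(0)/\beta$ as $\beta\to\infty$. Therefore
\begin{equation}\label{eq:show}
\kappa:=E[\sin(\xi W)\sgn\langle X,v\rangle]\ge ce^{-\xi^2/2}/\xi\ge c\delta^\alpha/\sqrt{\log n}.
\end{equation}

\medskip\noindent\emph{The first term.}
Take $\delta=0.1n^{-1/2}$. Define $P_1$ by multiplying the density of $W$ by $1+\sin\xi W$. Then $\TV(P_1,P_0)\to0$. The $\chi^2$ divergence of one incomplete row under $P_1$ from that under $P_0$ is $Eu^2\le0.02/n$. Thus every test between the two samples has average error probability at least $1/3$.

The first block of (\ref{eq:grad}) under $P_1$ is $2(b\kappa-s\xi e^{-s\xi^2/2})v$, whose norm is at least $c\kappa$ for large $n$. By Lemma~\ref{lem:stable} and (\ref{eq:show}),
\begin{equation}\label{eq:sep1}
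d(\M_{P_1},\M_0)^2\ge cn^{-\alpha}/\log n.
\end{equation}

\medskip\noindent\emph{The second term.}
Take $\delta^4=c_1p/n$ with a small constant $c_1$. By comparing volumes, the unit ball of the last $\lfloor p/2\rfloor$ variables contains a $1/2$-separated set $\Omega$ of at least $2^{\lfloor p/2\rfloor}$ points. For $\omega\in\Omega$, let $P_\omega$ be the distribution of
\[
Wv+\delta\sin(\xi W)\,\omega+Z.
\]
Then $\TV(P_\omega,P_0)\le\delta$. Under $P_0$, let $W'$ be a conditionally independent copy of $W$ given the incomplete row. Integrating out the last $\lfloor p/2\rfloor$ variables shows that the $\chi^2$ divergence of one incomplete row under $P_\omega$ from that under $P_0$ is
\[
E\exp\{\delta^2\|R\circ\omega\|^2\sin(\xi W)\sin(\xi W')\}-1\le\delta^2Eu^2+\delta^4\le3\delta^4.
\]
Here we used $e^x-1\le x+x^2$ for $|x|\le1$, and (\ref{eq:hide}). The sample therefore has mutual information at most $3c_1p$ with a uniform $\omega$. For small $c_1$, Fano's inequality shows that every estimator of $\omega$ has average error probability at least $1/2$.

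By (\ref{eq:grad}), $\nabla L_{P_\omega}(\M_0)=(0,-2\delta\kappa\omega)$. If $c_1$ is small enough, Lemma~\ref{lem:stable} gives, for $\omega\ne\omega'$,
\begin{equation}\label{eq:sep2}
d(\M_{P_\omega},\M_{P_{\omega'}})^2\ge c\delta^2\kappa^2\ge c(p/n)^{(1+\alpha)/2}/\log n.
\end{equation}

\medskip\noindent\emph{Finite mixtures.}
In each of $P_0$, $P_1$ and $P_\omega$, condition on $W^2\le8s\log n$. This changes the distribution by at most $4n^{-4}$ in total variation. The mixing measure then lies in a two-dimensional disc of radius $r$, where $r^2=8s\log n+1$. Apply Lemma~\ref{lem:moment} with $\ell=\lceil er^2+8\log n\rceil$, for which $\sum_{j>\ell}r^{2j}/j!\le e^{er^2-\ell}\le n^{-8}$. We obtain mixtures with at most $C\log^2n$ components, each within $n^{-2}$ of the original in total variation.

The fourth moment condition of Lemma~\ref{lem:stable} holds for the original and the conditioned measures, and moment matching preserves it. By the Cauchy--Schwarz inequality, (\ref{eq:grad}) changes by at most $C/n$. This is negligible compared with the separations above, since $\alpha\le3/2$. Thus (\ref{eq:sep1}) and (\ref{eq:sep2}) hold for the finite mixtures. By Lemma~\ref{lem:stable}, these mixtures belong to $\G_2$ already for $B=C\sqrt{\log n}$. Proposition~\ref{prop:center}, with this value of $B$, shows that the same separations hold in total variation up to a power of $\log n$.

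The error probabilities change by at most $1/n$. Any estimator defines a test by choosing the nearest hypothesis. Hence both minimax risks are at least $c\max\{n^{-\alpha},(p/n)^{(1+\alpha)/2}\}/\log^Cn$. Since $\alpha\le q+\eta/2$, this exceeds $n^{-\eta}r_n$ for large $n$.
\end{proof}

\section{Proofs of the lemmas}

The quantity $N_\tau(1)$ is a normalized squared $L^2$ norm. Comparisons of the $L^1$ and $L^2$ distances of Gaussian mixtures that depend on the dimension or on the support appear in \citet{regev17} and \citet{jia23}. To avoid this dependence, we use the fact that a matrix with a dominant diagonal has large rank \citep{fanhoffman54,alon09}. The operator calculation below comes from quantum optics, where two copies of a state are mixed and the particles in the difference mode are counted \citep{daley12,lupu24}.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
After rescaling the atoms, we may take $t=1$. Write $f=\sum_aw_a\varphi(\cdot-\theta_a)$, $F=\|f\|_1$ and $N=N_\tau(1)$. Let $\psi_\theta=\varphi(\cdot-\theta)^{1/2}$, and let $\rho=\sum_aw_a\langle\cdot,\psi_{\theta_a}\rangle\psi_{\theta_a}$ act on $L^2(\Rb^p)$. Since $\langle\psi_\theta,\psi_{\theta'}\rangle=e^{-\|\theta-\theta'\|^2/8}$, we have $\tr\rho^2=N$. The operator $\rho$ is self-adjoint with rank at most $K$, so its trace norm satisfies $\|\rho\|_{\rm tr}^2\le KN$. Pairing $\rho$ with multiplication by $\sgn f$ gives $F\le\|\rho\|_{\rm tr}$. This proves the first inequality of (a).

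For (b), use the variables $(x+x')/\sqrt2$ and $(x-x')/\sqrt2$ on $\Rb^{2p}$. In these variables, $\psi_{\theta_a}\otimes\psi_{\theta_b}$ becomes $\psi_{(\theta_a+\theta_b)/\sqrt2}\otimes\psi_\nu$, where $\nu=\nu_{ab}=(\theta_a-\theta_b)/\sqrt2$. Let $h_v$, $v\in\{0,1,\dots\}^p$, be the orthonormal basis formed by $\psi_0$ times the normalized Hermite polynomials. Their generating function gives
\[
\langle\psi_\nu,h_v\rangle^2=\prod_je^{-\nu_j^2/4}\frac{(\nu_j^2/4)^{v_j}}{v_j!}=\Pr(V^{ab}=v).
\]
Let $G$ act as the identity in the first new variable, and as $h_v\mapsto g(v)h_v$ in the second. Then $\|G\|\le1$, and the sum in (b) equals $\tr\{G(\rho\otimes\rho)\}$. Its modulus is at most $\|\rho\|_{\rm tr}^2\le KN$.

For the second inequality of (a), we may assume that $N>0$. Put
\[
\chi(x)=\sum_{a,b}w_aw_b\exp\big(\langle\nu_{ab},x\rangle-\|\nu_{ab}\|^2/2\big).
\]
Then $\chi(0)=N$. Also, $\chi\varphi$ is the image of $f\otimes f$ under $(x,x')\mapsto(x-x')/\sqrt2$, so $\int|\chi|\varphi\le F^2$. Let $Y_1,\dots,Y_\ell$ be independent with distribution $N(0,\mathrm I_p/2)$. The matrix $\{\chi(Y_i-Y_j)\}_{i,j}$ has rank at most $K^2$. Divide its $i$th row by $S_i=\sum_j|\chi(Y_i-Y_j)|$. All eigenvalues of the resulting matrix have modulus at most one, so its trace $\sum_iN/S_i$ is at most $K^2$. Taking expectations and using Jensen's inequality,
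\[
\frac{\ell N}{N+(\ell-1)F^2}\le K^2.
\]
Letting $\ell\to\infty$ gives $N\le K^2F^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
Let $h=1/(5mpn^2)$, and take an $h$-net of $\mathcal B(B)$ with at most $(3B/h)^p$ points. If $\|\theta-\nu\|\le h$, then $\varphi(x-\theta)\le\varphi(x-\nu)e^{h\|x-\nu\|}$, and the right side has integral at most $e^{h\sqrt p+h^2/2}$. The same holds after $\theta$ and $\nu$ are multiplied entrywise by $\sqrt{r\circ t}$. Round the means to the net and the weights up to multiples of $h$. This gives $\mathcal N$ functions, with $\log\mathcal N\le Cmp\log(nmpB)$, such that every density of an observation is bounded above by one of them. Each has integral at most $1+n^{-2}$.

Let $f$ and $\tilde f$ be the true and fitted densities of an observation, and let $\mathcal H^2=\int(\sqrt f-\tilde f^{1/2})^2$. If $\mathcal H^2\ge x$, the upper bound $u$ for $\tilde f$ satisfies $\int\sqrt{uf}\le1-x/2+1/n$, and its likelihood ratio against $f$ is at least one. Apply Markov's inequality to the square root of this ratio for each such $u$. We get $\Pr(\mathcal H^2\ge x)\le\mathcal Ne^{1-nx/2}$, so $E\mathcal H^2\le2(\log\mathcal N+2)/n$. Finally, $D\le\mathcal H$, since the Hellinger distance bounds the total variation for each pattern.
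\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Carath\'eodory's theorem gives $\sigma'$ with the required atoms and moments. Translate the center of the ball to the origin. The Hermite component of degree $j$ of $\varphi(\cdot-\theta)/\varphi$ is a polynomial of degree $j$ in $\theta$, and its squared norm in $L^2(\varphi)$ is $\|\theta\|^{2j}/j!$. The components of degree at most $\ell$ cancel between $\sigma$ and $\sigma'$. For each measure, the remainder has norm at most $(\sum_{j>\ell}r^{2j}/j!)^{1/2}$ in $L^2(\varphi)$, and hence in $L^1(\varphi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
Let $\Theta$ be the $p\times m$ matrix of the points, with rows $a_j^T$, and put $G_S=n^{-2}\mathrm I_m+\sum_{j\notin S}a_ja_j^T$. Start from the empty set, and add an index $j\notin S$ to $S$ as long as one satisfies $a_j^TG_S^{-1}a_j>\epsilon^2/2$. Each addition multiplies $\det G_S$ by at most $1-\epsilon^2/2$. Since $n^{-2m}\le\det G_S\le(2mB^2)^m$, the bound on $|S|$ follows.

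Set the rows of $\Theta$ in $S$ to zero, and let $s_i$ and $o_i$ be the singular values and left singular vectors of the result. Let $O$ consist of the $o_i$ with $s_i\ge1/n$. The discarded part has operator norm at most $1/n$, which gives the approximation. For $j\notin S$,
\[
\frac{\epsilon^2}2\ge a_j^TG_S^{-1}a_j=\sum_i\frac{s_i^2}{s_i^2+n^{-2}}(o_i)_j^2\ge\frac12\sum_{s_i\ge1/n}(o_i)_j^2,
\]
which bounds the rows of $O$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Put $\ell_\M(x)=\min_l(\|\mu_l\|^2-2\langle x,\mu_l\rangle)$ and $\Lambda_P(\M)=\int\ell_\M\,dP$, which differs from $L_P(\M)$ by a constant. Let $\varrho=\min_l\|\mu_l\|$ and $G(x)=\max_l\langle x,e_l\rangle^2$, where $e_l$ is a unit vector parallel to $\mu_l$. Then
\[
\varrho^2/2-2G\le\ell_\M\le2\varrho^2+G,
\]
and $EG^2\le C$ under both $P$ and $P_0$. Hence there is $C_1$ such that $\Lambda_P(\M)$ and $\Lambda_{P_0}(\M)$ are at least one when $\varrho>C_1$. When $\varrho\le C_1$, the Cauchy--Schwarz inequality gives
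\begin{equation}\label{eq:unif}
|\Lambda_P(\M)-\Lambda_{P_0}(\M)|\le C\sqrt\varepsilon.
\end{equation}

Let $\Sigma=\mathrm I_p+svv^T$, and let $\Phi$ be the standard normal distribution function. For the partition by the hyperplane $\langle x,u\rangle=a(u^T\Sigma u)^{1/2}$, the best centers under $P_0$ are the two conditional means. They give the loss
\[
\tr\Sigma-\frac{u^T\Sigma^2u}{u^T\Sigma u}\cdot\frac{\varphi(a)^2}{\Phi(a)\{1-\Phi(a)\}}.
\]
The first ratio is at most $1+s$, with equality only for $u$ parallel to $v$. Comparing the Gaussian measures of a square and its circumscribed disc gives $\{2\Phi(a)-1\}^2\le1-e^{-a^2}$. So the second ratio is at most $2/\pi$, with equality only for $a=0$. Thus $\M_0$ is the unique minimizer up to relabelling, and $\Lambda_{P_0}(\M_0)=-b^2$.

By a rotation that fixes $v$, both centers may be placed in a fixed three-dimensional subspace. If one center stays bounded while the other diverges there, the lower limit of $\Lambda_{P_0}$ is nonnegative. By compactness, for each $r>0$, the infimum of $\Lambda_{P_0}$ over $d(\M,\M_0)\ge r$ exceeds $-b^2$ by a positive amount that does not depend on $p$.

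Let $\Psi(a)=\int|a+x|\varphi(x)\,dx$. The derivatives of $\Psi$ are bounded, and $\Psi(a)=\sqrt{2/\pi}\,(1+a^2/2)+O(a^4)$. By (\ref{eq:two}),
\[
\Lambda_P(\M)=\|y\|^2+\|z\|^2-2\int\Big\{\langle\theta,y\rangle+\|z\|\Psi\Big(\frac{\langle\theta-y,z\rangle}{\|z\|}\Big)\Big\}d\sigma(\theta).
\]
The moment condition therefore bounds all third directional derivatives of $\Lambda_P$ and $\Lambda_{P_0}$ by $C$ in a fixed neighborhood of $\M_0$. Under $P_0$, the integral equals $(z^T\Sigma z)^{1/2}\Psi\{\langle y,z\rangle/(z^T\Sigma z)^{1/2}\}$. Write $z=(b+a)v+z'$ with $z'\perp v$. The quadratic term of $\Lambda_{P_0}$ at $\M_0$ is then
\[
a^2+\frac s{1+s}\|z'\|^2+\|y\|^2-\frac2\pi\langle y,v\rangle^2,
\]
which proves the claim about $H$.

Second differences with step $\varepsilon^{1/6}$, together with (\ref{eq:unif}) and the bound on third derivatives, give $\|\nabla^2\Lambda_P(\M_0)-H\|\le C\varepsilon^{1/6}$. For small $\varepsilon_0$, the function $\Lambda_P$ is thus strongly convex on a fixed ball about $\M_0$. Outside the concentric ball of half the radius and its relabelled copy, $\Lambda_P$ exceeds $\Lambda_P(\M_0)$ by at least $c$. This gives the minimizer $\M_P$ and the growth condition. Moreover, (\ref{eq:unif}) gives $\|\M_P-\M_0\|\le C\varepsilon^{1/4}$. The average $\bar H$ of the Hessian of $\Lambda_P$ over the segment from $\M_0$ to $\M_P$ is therefore within $C\varepsilon^{1/6}$ of $H$. The last claim follows from $0=\nabla L_P(\M_0)+\bar H(\M_P-\M_0)$.
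\end{proof}

\end{document}
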